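# The Limits of Machine-Learned Inference on Omitted Variable Bias Bounds for Instrumental Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yen (2026) bounds the omitted variable bias (OVB) of the local average treatment effect (LATE), the LATE for the treated (LATT) and the partially linear IV model (PLIVM). His confidence intervals rest on the product-rate condition of double machine learning. We determine how accurate the learners need to be, for bounded data with overlap, fixed positive sensitivity parameters and learners trained on a separate sample. For the LATE and LATT, an interval based on orthogonal scores is asymptotically valid if the instrument propensity score alone has error $o(n^{-1/4})$. For the PLIVM, defined by projection, this rate is needed either for the instrument regression or for the other two regressions. The remaining learners may be inconsistent, and the instrument may be weak. For small sensitivity parameters, at nondegenerate distributions with atomless covariates, no procedure can tolerate errors of larger order than $n^{-1/4}$ and stay within $O(n^{-1/2})$ of the bounds. Hence the product rate is neither necessary nor sufficient for uniform inference on the LATE. In the same setting, with small learner errors, we find exactly which values an honest confidence set must cover and attain a local power bound. We also obtain the corresponding threshold under Hölder smoothness.

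**Keywords:** Instrumental variables, Sensitivity analysis, Double machine learning, Honest inference, Lower bounds

## 1 Introduction

A sensitivity analysis of an instrumental variable (IV) design faces two errors. A variable needed for instrument validity may be missing, and the adjustment for the available variables is only estimated. Yen (2026), building on Chernozhukov et al. (2026) and Cinelli and Hazlett (2025), bounds the first error. He treats the second as negligible under the product-rate condition of double machine learning (DML; Chernozhukov et al., 2018, Assumptions 4.2 and 5.2). That condition says that the error of the instrument regression, times the errors of the outcome and treatment regressions, is $o(n^{-1/2})$. This paper asks how far his inference results can be improved. References are to the April 2026 version.

We observe $n$ independent copies of $O=(Y,D,Z,X)$: an outcome, a treatment, an instrument and covariates. The variable $A$ is omitted. Let $V$ stand for $Y$ or $D$, and let $\|\cdot\|$ be the $L^2$ or Euclidean norm. The target is
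$$\theta=\lambda/\gamma,\qquad \lambda=E[\alpha g_Y],\quad \gamma=E[\alpha g_D],$$
where the weight $\alpha$ and the regressions $g_V$ depend on $(Z,X,A)$. Dropping $A$ gives the short versions $\alpha_s,g_{Vs},\lambda_s,\gamma_s$.

**Example 1 (PLIVM).** Here $g_V$ is the projection of $V$ on functions $bZ+f(X,A)$, and
$$\alpha=\frac{Z-E[Z|X,A]}{\|Z-E[Z|X,A]\|^2}.$$
As in Chernozhukov et al. (2026), partial linearity need not hold exactly. When it does, $\theta$ is the structural coefficient.

**Example 2 (LATE).** Here $Z$ and $D$ are binary, $D=D_Z$, $Y=Y_D$ and $D_1\ge D_0$. Given $(X,A)$, the instrument is independent of $(Y_0,Y_1,D_0,D_1)$ and has propensity score $\pi\in(0,1)$. We take $g_V=E[V|Z,X,A]$ and
$$\alpha=\frac Z\pi-\frac{1-Z}{1-\pi},\qquad m(g)=g(1,X)-g(0,X).$$

**Example 3 (LATT).** Under the same assumptions, take
$$\alpha=Z-\frac{(1-Z)\pi}{1-\pi},\qquad m(g)=Z\{g(1,X)-g(0,X)\}.$$
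We omit the factor $1/P(Z=1)$, which cancels from $\theta$ and from its bounds. In Examples 2 and 3, $E[m(g)]=E[\alpha_sg]$ for every bounded $g(Z,X)$.

The three examples have OVB bounds of the same form, but they place different demands on the learners. For the LATE and LATT, only the propensity error matters for coverage. For the PLIVM, only the smaller of the two factors in the product matters. In both cases an error of $o(n^{-1/4})$ suffices, for bounded data with overlap, fixed positive sensitivity parameters and sample splitting (Theorem 3).

Our main results are converses that apply to every confidence set. They assume small sensitivity parameters and a nondegenerate distribution with atomless covariates (Assumption 1). Theorem 2 identifies, for small learner errors and every $n$, the values that an honest confidence set cannot exclude. Theorem 4 shows that the exponent $1/4$ cannot be lowered, and gives an attainable bound on local power. Theorem 5 treats Hölder classes.

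Several ideas come from earlier work. The orthogonal scores are those of Chernozhukov et al. (2026), whose inference theory asks for the rate $o(n^{-1/4})$ from every learner. Dorn, Guo and Kallus (2025) discovered, in the marginal sensitivity model, that estimated bounds can remain valid when a learner is inconsistent. The known sign of the bias for quadratic functionals is central to Liu, Mukherjee and Robins (2026). Aradillas Fernandez et al. (2026) and Chernozhukov and Shi (2026) apply sensitivity bounds to learning error, and the latter add such a bound to a confounding bound. Theorem 1 gives the exact rule for combining the two. We describe learners only by their errors, following Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2025). Those papers give estimation rates, up to constants, for point-identified functionals. Estimation rates do not answer our question, because $\theta$ can be covered under conditions in which its bounds cannot be estimated at rate $n^{-1/2}$.

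Section 2 derives the OVB bound with imperfect learners. Section 3 gives the lower bounds and the procedures that attain them. Section 4 revisits the JTPA estimates, and Section 5 concludes. Proofs are in the appendices.

## 2 Methodology

### 2.1 The OVB Bound for $\theta$

The sensitivity parameters are $C_\alpha=\|\alpha-\alpha_s\|/\|\alpha_s\|$ and $C_V=\|g_V-g_{Vs}\|/\|V-g_{Vs}\|$. By Theorem 2 of Chernozhukov et al. (2026),
$$|\lambda-\lambda_s|\le C_\alpha C_Y\|\alpha_s\|\|Y-g_{Ys}\|,\qquad |\gamma-\gamma_s|\le C_\alpha C_D\|\alpha_s\|\|D-g_{Ds}\|.\tag{1}$$
Fix upper limits $c_\alpha,c_Y,c_D\in(0,1]$ for these parameters, and put $\zeta_V=c_\alpha c_V$.

The bounds depend on five identified numbers, $\xi=(p_Y,p_D,q_Z,q_Y,q_D)$.

- For the LATE and LATT, $\xi=(\lambda_s,\gamma_s,\|\alpha_s\|^2,\|Y-g_{Ys}\|^2,\|D-g_{Ds}\|^2)$. Set $Q_V(\xi)=q_Zq_V$.
- For the PLIVM, let tildes denote residuals from $E[\cdot|X]$. Then $p_V=E[\tilde Z\tilde V]$, $q_Z=\|\tilde Z\|^2$ and $q_V=\|\tilde V\|^2$. Set $Q_V(\xi)=q_Zq_V-p_V^2$.

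Let $S_V=\sqrt{\max(Q_V,0)}$ and
$$\Psi_t(\xi)=\frac{|p_Y-tp_D|-\zeta_YS_Y(\xi)-|t|\zeta_DS_D(\xi)}{1+|t|}.$$
Inequality (1) gives $\theta\in\Theta(\xi):=\{t:\Psi_t(\xi)\le0\}$, the set in Yen's Theorem 1. For the PLIVM we have cancelled a common factor $1/q_Z$, which is possible because $\theta$ is a ratio. Yen's first-stage check is $|p_D|>\zeta_DS_D$. When it passes, $\Theta(\xi)$ is a bounded interval, and just outside it $\Psi_t(\xi)$ is comparable to the distance from $t$ to the interval.

Fix $\kappa\in(0,1/4)$ and a level $\tau\in(0,1/2)$. The model $\mathcal M$ consists of the laws in the given example that obey the three upper limits and have $\gamma\ne0$, $|Y|,|D|,|Z|\le1$ and $S_Y,S_D\ge\kappa$. For the LATE and LATT we also require $\pi_s(X):=P(Z=1|X)\in[\kappa,1-\kappa]$. There is no lower bound on $|\gamma|$. The letters $k$ and $K$ denote positive constants that depend only on $(\kappa,c_\alpha,c_Y,c_D,\tau)$ and may change between occurrences.

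### 2.2 Learners and Their Errors

We treat the fitted functions as fixed, which amounts to conditioning on an independent training sample. Fitted regressions lie in $[-1,1]$, and fitted propensity scores lie in $[\kappa,1-\kappa]$. We estimate $\xi$ by the sample mean $\hat\xi$ of a bounded score $\psi$.

For the LATE and LATT, the fits are $\hat\pi,\hat g_Y,\hat g_D$, and $\hat\alpha$ is computed from $\hat\pi$. The scores for $p_V$, $q_Z$ and $q_V$ are
$$m(\hat g_V)+\hat\alpha(V-\hat g_V),\qquad 2m(\hat\alpha)-\hat\alpha^2,\qquad (V-\hat g_V)^2.$$
The middle score replaces Yen's $\hat\alpha^2$, which is not orthogonal. The errors are $\delta_Z=\hat\alpha-\alpha_s$ and $\delta_V=g_{Vs}-\hat g_V$. By overlap, $\|\delta_Z\|$ is within constant factors of $\|\hat\pi-\pi_s\|$.

For the PLIVM, $\hat\mu_j$ is a fit of $E[j|X]$ for $j\in\{Z,Y,D\}$. The scores are the corresponding products of fitted residuals, and $\delta_j=E[j|X]-\hat\mu_j$.

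Write $\bar\xi=E[\psi]$. Expanding the products gives the exact identities
$$\bar p_V=p_V+E[\delta_Z\delta_V],\qquad \bar q_Z=q_Z+\iota\|\delta_Z\|^2,\qquad \bar q_V=q_V+\|\delta_V\|^2,\tag{2}$$
where $\iota=-1$ for the LATE and LATT, and $\iota=1$ for the PLIVM. This sign separates the examples.

For radii $\epsilon=(\epsilon_Z,\epsilon_Y,\epsilon_D)$, let $\mathcal M(\epsilon)$ contain the laws in $\mathcal M$ with $\|\delta_j\|\le\epsilon_j$ for all $j$. Define the *effective error*
$$e(\epsilon)=\begin{cases}\epsilon_Z&\text{for the LATE and LATT},\\ \min\{\epsilon_Z,\max(\epsilon_Y,\epsilon_D)\}&\text{for the PLIVM}.\end{cases}$$
We write $e(\delta)$ for its value at the radii $\|\delta_j\|$.

### 2.3 The OVB Bound with Imperfect Learners

If $\delta_j=r_jN$ for a single variable $N$ with $\|N\|=1$, then (2) reads $\bar\xi=\xi+L(r)$, where
$$L(r)=(r_Zr_Y,\ r_Zr_D,\ \iota r_Z^2,\ r_Y^2,\ r_D^2).$$
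Errors of this form turn out to be the worst ones. With $\min\emptyset=\infty$, define
$$\Psi_t^*(\xi';\epsilon)=\min\{\Psi_t(\xi'-L(r)):\ |r_j|\le\epsilon_j\text{ and }Q_V(\xi'-L(r))\ge0\text{ for all }j,V\},$$
and let $\Theta^*(\xi';\epsilon)=\{t:\Psi^*_t(\xi';\epsilon)\le0\}$.

**Theorem 1.** *Take any law in $\mathcal M$ and any fits.*

1. *If $\|\delta_j\|\le\epsilon_j$ for all $j$, then $\theta\in\Theta^*(\bar\xi;\epsilon)$.*
2. *For the LATE and LATT with $\bar q_Z>0$, the set $\Theta^*(\bar\xi;\epsilon)$ is $\Theta(\bar\xi)$ with each $\zeta_V$ replaced by*
$$\zeta_V^*=uw_V+\zeta_V\sqrt{(1+u^2)(1-w_V^2)},$$
*where*
$$u=\frac{\epsilon_Z}{\sqrt{\bar q_Z}},\qquad w_V=\min\left\{\frac{\epsilon_V}{\sqrt{\bar q_V}},\ \frac{u}{\sqrt{u^2+\zeta_V^2(1+u^2)}}\right\}.$$
3. *For every $t$ and for $\xi'\in\{\bar\xi,\hat\xi\}$,*
$$\Psi_t(\xi')\le\Psi_t(\xi)+K\{e(\delta)^2+\|\xi'-\bar\xi\|\}.$$

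Part 3 holds because a poor outcome fit has two effects. It moves the center of the bound by at most $\|\delta_Z\|\|\delta_Y\|$. It also inflates the residual variance, which widens the bound by a multiple of $\|\delta_Y\|^2$. The net harm is at most of order $\|\delta_Z\|^2$. In the PLIVM a poor instrument fit protects itself in the same way. For the LATE and LATT it narrows the bound.

If nothing is assumed about $\hat g_V$, so that $\epsilon_V=2$, part 2 becomes
$$1+\zeta_V^{*2}=(1+\zeta_V^2)(1+u^2).\tag{3}$$
Thus small learning and confounding errors combine roughly as $\sqrt{\zeta_V^2+u^2}$.

## 3 Limits of Inference for the OVB Bound

### 3.1 What Every Honest Confidence Set Must Contain

Let $\mathrm{cov}(\mathrm{CI};\epsilon)$ be the infimum of $P(\theta\in\mathrm{CI})$ over $\mathcal M(\epsilon)$. A confidence set is *honest* if this is at least $1-\tau$.

Call a law of $O$ *$c$-regular* if the following holds almost surely. For the PLIVM, $\mathrm{Var}((Z,Y,D)|X)\succeq cI$. For the LATE and LATT, $c\le\pi_s\le1-c$, $\mathrm{Var}((Y,D)|Z,X)\succeq cI$ and, as measures in $Y$,
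$$P(Y\in\cdot\,,D=z\mid Z=z,X)\ \ge\ (1+c)\,P(Y\in\cdot\,,D=z\mid Z=1-z,X),\qquad z=0,1.\tag{4}$$
Condition (4) is a strict form of the testable implications of the LATE assumptions (Balke and Pearl, 1997; Kitagawa, 2015). Appendix B provides constants $r_*,c_*\in(0,1)$ that depend only on $\kappa$.

**Assumption 1.** The sensitivity limits satisfy $\max(c_\alpha,c_Y,c_D)\le c_*$. The law $P_0$ of $O$ has $|Y|,|D|,|Z|\le1$, is $c$-regular for some $c>2\kappa$, and gives $X$ an atomless distribution. The fits equal the nuisance functions of $P_0$.

Write $\xi_0=\xi(P_0)$. At $P_0$ the learners are perfect, but the researcher knows only that their errors are at most $\epsilon$.

**Theorem 2.** *Under Assumption 1, the following hold for every $n$.*

1. *Suppose $\Psi_t(\xi_0-L(r))<0$ for some $r$ with $|r_j|\le\min(\epsilon_j,r_*)$. Then every confidence set satisfies*
$$P_0(t\in\mathrm{CI})\ge\mathrm{cov}(\mathrm{CI};\epsilon).\tag{5}$$
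*In particular, if $\max_j\epsilon_j\le r_*$, then (5) holds whenever $\Psi^*_t(\xi_0;\epsilon)<0$.*
2. *If $\epsilon_Y=\epsilon_D$ and $e(\epsilon)>0$, then (5) holds whenever $\Psi_t(\xi_0)\le k\min\{e(\epsilon),r_*\}^2$.*
3. *The union of the sets $\Theta^*(\xi';\epsilon)$ over $\|\xi'-\hat\xi\|\le K/\sqrt n$ is honest. If $\max_j\epsilon_j\le r_*$, then under $P_0$ the supremum of $\Psi_t^*(\xi_0;\epsilon)$ over this union is at most $O_P(n^{-1/2})$.*

So for small radii $\Theta^*$ is the exact limit of honest inference, up to its boundary and sampling error. Formula (3) is also unimprovable when $\epsilon_Z\le r_*$ and $u\le r_*\min_V\zeta_V$, because the proof of Theorem 1 then uses only $|r_j|\le r_*$.

The proof introduces two binary variables. The first is hidden in the fine structure of $X$, where the sample cannot detect it. The second is the omitted variable $A$. In part 2 the hidden variable acts like a predictor of the instrument alone. It leaves $\lambda_s/\gamma_s$ unchanged but enlarges the bias that $A$ can cause, an instance of bias amplification (Pearl, 2010).

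Part 2 also limits the first-stage check. In the PLIVM, suppose $|p_D|-\zeta_DS_D$ is positive but below $k\min\{e(\epsilon),r_*\}^2$. The check passes, yet (5) holds for all large $t$. By Fatou's lemma, every honest set is then unbounded with probability at least $1-\tau$, as in Dufour (1997).

### 3.2 OVB-Adjusted Confidence Intervals and Their Optimality

Let $\sigma_t^2=\mathrm{Var}(\nabla\Psi_t(\bar\xi)^\top\psi)$, using the right derivative of $|\cdot|$ at zero. Let $\hat\sigma_t$ be its sample analogue. Fix any small floor $\sigma_*>0$, put $z=\Phi^{-1}(1-\tau)$ and define
$$\mathrm{CI}_n(\epsilon)=\{t:\sqrt n\,\Psi_t^*(\hat\xi;\epsilon)\le z\max(\hat\sigma_t,\sigma_*)\}.$$
If some $Q_V(\hat\xi)\le0$, report $\mathbb R$. The set $\mathrm{CI}_n(0)$ needs no radii. It is Yen's test inversion, computed from orthogonal scores with the one-sided critical value of Imbens and Manski (2004).

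**Theorem 3.** *Take any sequence of laws in $\mathcal M$ and any sequence of fits.*

1. *If $e(\delta)=o(n^{-1/4})$, then $\liminf P(\theta\in\mathrm{CI}_n(0))\ge1-\tau$.*
2. *If $\|\delta_j\|\le\epsilon_j\to0$ for all $j$, then $\liminf P(\theta\in\mathrm{CI}_n(\epsilon))\ge1-\tau$.*

Theorem 3 does not use Assumption 1. In part 1, an inconsistent learner may lengthen the interval, but it does not destroy coverage.

Call a sequence of confidence sets *tight* if $P_0(t_n\in\mathrm{CI}_n)\to0$ whenever $\sqrt n\,\Psi_{t_n}(\xi_0)\to\infty$. This asks for the usual root-$n$ precision only at the law where the learners are perfect.

**Theorem 4.** *Let Assumption 1 hold, with $P_0$ fixed and $\epsilon$ depending on $n$.*

1. *Suppose $\epsilon_Y=\epsilon_D$ and the first-stage check passes at $P_0$. If $e(\epsilon)=O(n^{-1/4})$, an honest tight sequence exists. If $n^{1/4}e(\epsilon)\to\infty$, every tight sequence has $\mathrm{cov}(\mathrm{CI}_n;\epsilon)\to0$.*
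2. *Suppose $\max_j\epsilon_j\to0$ and $\sqrt n\min_j\epsilon_j\to\infty$. Let $t_n$ satisfy $\sigma_{t_n}\ge\sigma_*$ and $\sqrt n\,\Psi^*_{t_n}(\xi_0;\epsilon)/\sigma_{t_n}\to h\in[0,\infty)$. Every sequence with $\liminf\mathrm{cov}(\mathrm{CI}_n;\epsilon)\ge1-\tau$ has*
$$\liminf P_0(t_n\in\mathrm{CI}_n)\ge\Phi(z-h).$$
*The set $\mathrm{CI}_n(\epsilon)$ attains equality. So does $\mathrm{CI}_n(0)$ if $e(\epsilon)=o(n^{-1/4})$.*
3. *For the LATE, fix $t\ne0$ and let $\phi_t^+=p_Y-tp_D+\zeta_YS_Y+|t|\zeta_DS_D$. If $n^{1/4}\max_j\epsilon_j\to\infty$, no estimator of $\phi_t^+$ is uniformly root-$n$ consistent on $\mathcal M(\epsilon)$.*

For example, take the LATE with $\epsilon=(n^{-1/8},0,0)$. The outcome and treatment regressions are known, so the product of errors is zero. Yen's interval is tight, since his estimators are unbiased sample means at $P_0$. Its worst-case coverage therefore tends to zero. His Theorems 2 and 3 cannot hold uniformly under the product-rate condition alone, and no other estimator repairs them. For the PLIVM, the product rate implies $e(\delta)=o(n^{-1/4})$, so Theorem 3 strictly weakens the rate requirement.

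### 3.3 Smooth Nuisance Functions

The laws behind Theorem 2 oscillate rapidly. We now ask what changes if smoothness replaces the radii. Let $\mathcal H(a,b)\subset\mathcal M$ impose three conditions:

- The covariates have an unknown density on $[0,1]^d$ with values in $[\kappa,1/\kappa]$.
- The function $E[Z|X]$ has Hölder norm of order $a$ at most $H$, where $H>1$.
- The other two nuisance regressions have Hölder norm of order $b$ in $x$ at most $H$.

Order zero means no restriction, and constants may now depend on $(a,b,d,H)$. Put $s=a$ for the LATE and LATT, and $s=\max(a,b)$ for the PLIVM. Assume $s>0$ and let $R_n=n^{-4s/(4s+d)}$.

**Theorem 5.**

1. *For any fits and $n\ge2$, there is a confidence set with coverage at least $1-\tau$ on $\mathcal H(a,b)$ such that, uniformly on this class,*
$$\sup_{t\in\mathrm{CI}}\Psi_t(\xi)\le O_P\big(n^{-1/2}+R_n+\max_j\|\delta_j\|^2\big).$$
2. *Let Assumption 1 hold, with $X$ uniform and independent of $(Y,D,Z)$ under $P_0$. For each $\eta>0$ there is $k_\eta>0$ with the following property. Every confidence set with coverage at least $1-\tau$ on $\mathcal H(a,b)$ satisfies $P_0(t\in\mathrm{CI})\ge1-\tau-\eta$ whenever $\Psi_t(\xi_0)\le k_\eta R_n$.*

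At the law in part 2, means from a training sample of size $n$ give $\|\delta_j\|^2=O_P(1/n)$. If the first-stage check passes there, root-$n$ precision is thus possible exactly when $s\ge d/4$, and $R_n$ is the optimal rate otherwise. For estimation without omitted variables, the familiar threshold involves the average $(a+b)/2$ (Robins et al., 2009). Here the average is replaced by $a$ or by $\max(a,b)$.

## 4 Illustration with the JTPA Estimates

Yen finds that the effects for female workers in the Job Training Partnership Act (JTPA) experiment survive the calibrated OVB. Formula (3) shows how much propensity error that finding tolerates if nothing is assumed about the outcome learner. The table uses his rounded figures as if they came from the orthogonal scores. It is not a reanalysis of the data.

| | Calibrated $\zeta_Y$ | Reported cut-off for $\zeta_Y$ | Largest $u$ from (3) | Largest $u$ from the sum $\zeta_Y+u$ |
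|---|---|---|---|---|
| LATE | 0.0143 | 0.019 | 0.013 | 0.005 |
| LATT | 0.0192 | 0.020 | 0.006 | 0.001 |

The exact rule tolerates several times more error than adding the two bounds would. The margin is still small. For the LATE with $\pi_s$ near $2/3$, we have $u\approx2.6\|\hat\pi-\pi_s\|$, so the tolerance is about half a percentage point. This favors using the design probability when it is known. Only Theorem 1 is used here. The JTPA covariates are discrete, so our lower bounds do not apply to them.

## 5 Conclusion

With fixed positive sensitivity parameters, the coverage of an OVB-adjusted IV interval is governed by the effective error $e(\delta)$, and the threshold is $n^{-1/4}$. Under Assumption 1, no procedure improves on this threshold, or on the set $\Theta^*$ when the radii are small. We have not treated cross-fitting. Our lower bounds do not cover large sensitivity parameters, one-sided noncompliance or the submodel in which partial linearity holds exactly.

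## Appendix A. Proof of Theorems

All parameter vectors below are bounded by $K$. Since $|S'-S''|\le|S'^2-S''^2|/S''$,
$$\sup_t|\Psi_t(\xi')-\Psi_t(\xi'')|\le K\|\xi'-\xi''\|\quad\text{if }\min_VS_V(\xi'')\ge\kappa.\tag{6}$$
Chebyshev's inequality gives $\|\hat\xi-\bar\xi\|\le K/\sqrt n$ with probability at least $1-\tau/2$. Lemmas 1 and 2 are proved in Appendix B.

### A.1 Proof of Theorem 1

*Part 1.* Take $r_Z=\|\delta_Z\|$ and $r_V=E[\delta_Z\delta_V]/r_Z$, with $r_V=0$ if $r_Z=0$. Then $|r_V|\le\|\delta_V\|$. By (2), $\bar\xi-L(r)$ agrees with $\xi$ in its first three coordinates and is at least as large in the last two. So $r$ is feasible, and $\Psi_\theta(\bar\xi-L(r))\le\Psi_\theta(\xi)\le0$.

*Part 2.* Let $f_V(x,y)=xy+\zeta_V\sqrt{(1+x^2)(1-y^2)}$. For feasible $r$, put $x=|r_Z|/\sqrt{\bar q_Z}$ and $y_V=|r_V|/\sqrt{\bar q_V}\le1$. The triangle inequality gives
$$(1+|t|)\Psi_t(\bar\xi-L(r))\ge|\bar p_Y-t\bar p_D|-f_Y(x,y_Y)S_Y(\bar\xi)-|t|f_D(x,y_D)S_D(\bar\xi).\tag{7}$$
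The function $f_V$ increases in $x$. At $x=u$ it is concave in $y$, with maximizer $u/\sqrt{u^2+\zeta_V^2(1+u^2)}$. Its constrained maximum is therefore $\zeta_V^*$, which proves one inclusion.

For the other, take $r_Z=\epsilon_Z$ and $|r_V|=w_V\sqrt{\bar q_V}$, with signs that move $\bar p_Y-t\bar p_D$ toward zero. If the move does not pass zero, (7) is an equality. If it does, shrink $(r_Y,r_D)$ until the move ends at zero. Then $\Psi_t<0$ because $w_Y<1$.

*Part 3.* Put $x=\|\delta_Z\|$, $y=\|\delta_V\|$, $G=E[\delta_Z\delta_V]$ and $\ell=\|\xi'-\bar\xi\|$, so that $|G|\le xy$. By (2),
$$Q_V(\bar\xi)-Q_V(\xi)=\begin{cases}q_Zy^2-(q_V+y^2)x^2&\text{(LATE, LATT)},\\ q_Zy^2+q_Vx^2-2p_VG+x^2y^2-G^2&\text{(PLIVM)}.\end{cases}$$
Both $q_Z$ and $q_V$ are at least $k$, since they are bounded and $q_Zq_V\ge\kappa^2$. Replacing $\bar\xi$ by $\xi'$ changes $Q_V$ by at most $K\ell$. Now use $S_V(\xi')^2\ge Q_V(\xi')$ and divide by $S_V(\xi')+S_V(\xi)\in[\kappa,K]$. This gives
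$$S_V(\xi')-S_V(\xi)\ge\begin{cases}ky^2-Kx^2-K\ell&\text{(LATE, LATT)},\\ k(x^2+y^2)-Kxy-K\ell&\text{(PLIVM)}.\end{cases}$$
Also $|p_V'-p_V|\le xy+\ell$. Apply $Kxy-ky^2\le K^2x^2/(4k)$, and for the PLIVM also the same inequality with $x$ and $y$ exchanged. We obtain
$$|p'_V-p_V|-\zeta_V\{S_V(\xi')-S_V(\xi)\}\le K\{e(\delta)^2+\ell\}.\tag{8}$$
Average (8) over $V=Y,D$ with weights $1/(1+|t|)$ and $|t|/(1+|t|)$. This part uses only the restrictions on the law of $O$. ∎

### A.2 Proof of Theorem 2

*Part 1.* We use a random-cell mixture in the manner of Robins and Ritov (1997). Since $L(-r)=L(r)$, assume $r_Z\ge0$. Shrink $r$ slightly, so that each nonzero $|r_j|$ is below $\epsilon_j$ and $\Psi_t(\xi_0-L(r))$ stays negative. Apply Lemma 1 to $P_0$ and $r$ to obtain a sign $B$.

Partition the covariate space into $M$ cells of equal probability, and let $i(x)$ be the cell of $x$. Draw independent fair signs $\omega_1,\dots,\omega_M$. Under $P_\omega$, let $X$ keep its distribution. Given $X=x$, let $(Y,D,Z)$ have the law that Lemma 1 assigns to $(X,B)=(x,\omega_{i(x)})$. Each $P_\omega$ is $\kappa$-regular.

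Every coordinate of $\xi(P_\omega)$, and every $\|\delta_j\|^2$ under $P_\omega$, has the form $\int f(x,\omega_{i(x)})\,dP_0(x)$ for a bounded $f$ that does not depend on $M$. Over $\omega$, this has mean $E[f(X,B)]$ and variance $O(1/M)$. As $M\to\infty$, it follows that $\xi(P_\omega)\to\xi_0-L(r)$ and $\|\delta_j\|\to|r_j|$ in probability. If $r_j=0$, then $\delta_j=0$ exactly.

By Lemma 2, with probability tending to one, $P_\omega$ is the observed margin of a law in $\mathcal M(\epsilon)$ with $\theta=t$. Hence
$$E_\omega[P_\omega(t\in\mathrm{CI})]\ge\mathrm{cov}(\mathrm{CI};\epsilon)-o(1).$$
When $X_1,\dots,X_n$ fall in distinct cells, their signs are independent, and the mixture $E_\omega P_\omega^n$ coincides with $P_0^n$. The complementary event has probability at most $n^2/M$. Let $M\to\infty$ with $n$ fixed.

*Part 2.* Let $r^\circ=(r_Z^\circ,r_Y^\circ,r_D^\circ)$ be $(1,0,0)$ for the LATE and LATT, and $(q_Z,p_Y,p_D)$ at $P_0$ for the PLIVM. Its entries lie in $[-1,1]$. Take $0<x\le r_*$ and pass from $\xi_0$ to $\xi_0-L(xr^\circ)$.

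For the LATE and LATT, $p_V$ is unchanged and $Q_V$ is multiplied by $1+x^2/q_Z$. For the PLIVM, put $v=1-x^2q_Z\in(0,1)$. Then $p_V$ becomes $vp_V$, and $Q_V$ becomes
$$vq_Z(q_V-x^2p_V^2)-v^2p_V^2=vQ_V.$$
In both cases the new $\Psi_t$ is a positive multiple of the old one with $\zeta_Y$ and $\zeta_D$ enlarged by a factor of at least $1+kx^2$. Moreover $(\zeta_YS_Y+|t|\zeta_DS_D)/(1+|t|)\ge\kappa\min_V\zeta_V$. So, for a smaller $k$,
$$\Psi_t(\xi_0)\le kx^2\quad\Longrightarrow\quad\Psi_t(\xi_0-L(xr^\circ))<0.\tag{9}$$
Apply part 1 with $x=\min\{e(\epsilon),r_*\}$.

*Part 3.* Honesty follows from Theorem 1(1) and Chebyshev's inequality. If $t$ is in the union, then $\Psi_t(\xi'-L(r))\le0$ for some $\xi'$ in the ball and some $r$ within the radii. By Lemma 1, $S_V(\xi_0-L(r))\ge\kappa$. Thus (6) gives $\Psi_t^*(\xi_0;\epsilon)\le K(\|\hat\xi-\xi_0\|+n^{-1/2})$. Finally, $\bar\xi=\xi_0$ under $P_0$. ∎

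### A.3 Proof of Theorem 3

In part 1 set $\epsilon=0$. In both parts $e(\delta)\to0$, so (8) gives $S_V(\bar\xi)\ge\kappa/2$ for large $n$. It suffices to treat subsequences along which $\sigma_\theta$ and $|\bar p_Y-\theta\bar p_D|/(1+|\theta|)$ converge.

If the second limit is zero, then $\Psi^*_\theta(\hat\xi;\epsilon)\le\Psi_\theta(\hat\xi)<0$ with probability tending to one, and $\theta$ is covered.

Otherwise, $\Psi_\theta$ has uniformly bounded first and second derivatives on a ball of fixed radius around $\bar\xi$. Since $L(r)\to0$, uniformly over $r$ within the radii,
$$\Psi_\theta(\hat\xi-L(r))=\Psi_\theta(\bar\xi-L(r))+\nabla\Psi_\theta(\bar\xi)^\top(\hat\xi-\bar\xi)+o_P(n^{-1/2}).$$
All such $r$ are feasible with probability tending to one. Minimizing over $r$ yields
$$\sqrt n\,\Psi^*_\theta(\hat\xi;\epsilon)=\sqrt n\,\Psi^*_\theta(\bar\xi;\epsilon)+\sqrt n\,\nabla\Psi_\theta(\bar\xi)^\top(\hat\xi-\bar\xi)+o_P(1).\tag{10}$$
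The first term on the right is at most $K\sqrt n\,e(\delta)^2=o(1)$ in part 1, by Theorem 1(3). It is at most zero in part 2, by Theorem 1(1). The second term converges in distribution to $N(0,\lim\sigma_\theta^2)$ by Lindeberg's theorem. Boundedness of $\psi$ also gives $\hat\sigma_\theta-\sigma_\theta=o_P(1)$. Coverage follows, with the floor $\sigma_*$ handling a zero limiting variance. ∎

### A.4 Proof of Theorem 4

*Part 1.* By Theorem 1(3), the set $\{t:\Psi_t(\hat\xi)\le K(e(\epsilon)^2+n^{-1/2})\}$ is honest. By (6), it is tight when $e(\epsilon)=O(n^{-1/4})$.

Conversely, $t\mapsto\Psi_t(\xi_0)$ is continuous, is negative at $p_Y/p_D$, and has a positive limit at infinity. If $n^{1/4}e(\epsilon)\to\infty$, we can therefore choose $t_n$ with $\sqrt n\,\Psi_{t_n}(\xi_0)\to\infty$ and $\Psi_{t_n}(\xi_0)\le k\min\{e(\epsilon),r_*\}^2$. Theorem 2(2) and tightness give $\mathrm{cov}(\mathrm{CI}_n;\epsilon)\le P_0(t_n\in\mathrm{CI}_n)\to0$.

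*Part 2.* Since $\Psi_{t_n}(\xi_0)\to0$, the ratio $|p_Y-t_np_D|/(1+|t_n|)$ stays away from zero. So (10) holds under $P_0$ with $t_n$ in place of $\theta$, and $\mathrm{CI}_n(\epsilon)$ attains equality. Theorem 1(3), applied to the laws of Lemma 1, gives
$$0\le\Psi_t(\xi_0)-\Psi_t^*(\xi_0;\epsilon)\le Ke(\epsilon)^2.$$
This proves the claim for $\mathrm{CI}_n(0)$.

For the lower bound, fix $h'>h$ and define
$$\varphi_n=\nabla\Psi_{t_n}(\xi_0)^\top(\psi-\xi_0)/\sigma_{t_n},\qquad dP_n=(1-h'\varphi_n/\sqrt n)\,dP_0.$$
Under $P_0$, $\varphi_n$ is uniformly bounded, with mean zero and variance one. For large $n$, $P_n$ satisfies Assumption 1 with its own nuisance functions as fits. These functions, and $\alpha_s$ for the LATE and LATT, are uniformly within $K'/\sqrt n$ of the original fits for some constant $K'$. By (2),
$$\xi(P_n)=\xi_0-h'E_0[\varphi_n\psi]/\sqrt n+O(1/n).$$
Put $\epsilon_j'=\epsilon_j-K'/\sqrt n>0$. Truncating $r$ to these radii changes $L(r)$ by $o(n^{-1/2})$. The expansion behind (10) therefore gives
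$$\sqrt n\,\Psi^*_{t_n}(\xi(P_n);\epsilon')/\sigma_{t_n}\to h-h'<0.$$
The model with the new fits and radii $\epsilon'$ is contained in $\mathcal M(\epsilon)$. Theorem 2(1), applied at $P_n$, yields $\liminf P_n(t_n\in\mathrm{CI}_n)\ge1-\tau$.

Thus the event $\{t_n\notin\mathrm{CI}_n\}$ is a test of $P_n$ against $P_0$ with asymptotic level $\tau$. Under $P_0$, $\log(dP_n^n/dP_0^n)$ converges in distribution to $N(-h'^2/2,h'^2)$. By the Neyman–Pearson lemma, the limiting power is at most $1-\Phi(z-h')$. Let $h'\downarrow h$.

*Part 3.* Choose $j$ with the largest radius. Let $r_j=x:=\min(\epsilon_j,r_*)/2$, and set the other coordinates of $r$ to zero. Subtracting $L(r)$ changes only $q_j$, and it changes $\phi_t^+$ by more than $k'x^2$ for some $k'>0$ depending on $t$.

Use the mixture in A.2. With probability tending to one as $M\to\infty$, $P_\omega$ obeys the radii and keeps this separation. Both $P_\omega$ and $P_0$ are observed margins of laws in $\mathcal M$, by Lemma 2 applied at $\lambda_s/\gamma_s$. The mixture converges to $P_0^n$ in total variation. Hence every estimator errs by at least $k'x^2/2$, with probability at least $1/3$, at one of these laws. Finally, $\sqrt n\,x^2\to\infty$. ∎

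### A.5 Proof of Theorem 5

Divide $[0,1]^d$ into $M=\lceil n^{2/(4s+d)}\rceil^d$ equal cubes. Then $M^{-2s/d}$ and $\sqrt M/n$ are both of order $R_n$. Let $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure.

*Part 1.* We bound $e(\delta)$ from the data, adapting Robins and van der Vaart (2006). If $s=a$, take $U=Z$. Otherwise let $U$ range over $Y$ and $D$. Let $\hat\mu_U$ be the fit of $E[U|X]$, and put $\Delta_U=E[U|X]-\hat\mu_U$. Then
$$k\,e(\delta)^2\le\sum_U\|\Delta_U\|_2^2\le K\max_j\|\delta_j\|^2.$$

Let $f$ be the density of $X$. Let $\Pi$ be the Lebesgue projection on piecewise polynomials of degree at most $\lfloor s\rfloor$ on the cubes, with kernel $\Pi(x,x')$. Define
$$T_U=\frac1{n(n-1)}\sum_{i\ne l}\{U_i-\hat\mu_U(X_i)\}\,\Pi(X_i,X_l)\,\{U_l-\hat\mu_U(X_l)\}.$$
Its mean is $J=\|\Pi(f\Delta_U)\|_2^2\le K\|\Delta_U\|_2^2$. The residuals and $f$ are bounded, and $\iint\Pi^2\le KM$. Hoeffding's decomposition therefore gives $\mathrm{Var}(T_U)\le K(J/n+M/n^2)$. Since $1/n\le R_n$, Chebyshev's inequality gives $|T_U-J|\le J/2+KR_n$ with probability at least $1-\tau/4$.

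No smoothness of $f$ is needed to pass from $J$ to $\Delta_U$, because
$$\kappa\|\Delta_U\|_2^2\le\langle\Pi(f\Delta_U),\Delta_U\rangle+\langle f\Delta_U,\Delta_U-\Pi\Delta_U\rangle\le\|\Delta_U\|_2\big(\sqrt J+\kappa^{-1}\|\Delta_U-\Pi\Delta_U\|_2\big).$$
Taylor's theorem gives $\|\Delta_U-\Pi\Delta_U\|_2\le KM^{-s/d}+\|\hat\mu_U-\Pi\hat\mu_U\|_2$. So, with probability at least $1-\tau/2$,
$$e(\delta)^2\le K\hat E,\qquad \hat E:=R_n+\sum_U\big\{\max(T_U,0)+\|\hat\mu_U-\Pi\hat\mu_U\|_2^2\big\}.$$
By Theorem 1(3), $\mathrm{CI}=\{t:\Psi_t(\hat\xi)\le K(\hat E+n^{-1/2})\}$ has the required coverage.

Next, $\|\hat\mu_U-\Pi\hat\mu_U\|_2\le\|\Delta_U\|_2+KM^{-s/d}$. Hence $\hat E=O_P(R_n+\max_j\|\delta_j\|^2)$. The bound on $\Psi_t(\xi)$ follows from (2) and (6).

*Part 2.* We use the usual mixture of bumps (Ingster and Suslina, 2003). Fix a smooth $\nu$ supported in $(0,1)^d$ with $\int\nu=0$ and $\int\nu^2=1$. Let $x_i$ be the lower corner of cube $i$. For signs $\omega$ and a small $h>0$, put
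$$\beta_\omega(x)=hM^{-s/d}\sum_i\omega_i\,\nu(M^{1/d}(x-x_i)),\qquad \frac{dP_\omega}{dP_0}=1+\beta_\omega(X)(Z-E_0Z).$$
For small $h$, $P_\omega$ is $\kappa$-regular. Each nuisance regression is, as a function of $x$, a constant plus a bounded multiple of $\beta_\omega$. The Hölder norms of $\beta_\omega$ of orders up to $s$ are $O(h)$. For the LATE and LATT the regressions $g_{Vs}$ do not change. So the smoothness restrictions hold for small $h$.

The margin of $(Y,D,Z)$ is unchanged and the fits do not depend on $X$, so $\bar\xi=\xi_0$. For the LATE and LATT, $\delta_Y=\delta_D=0$ and $\pi_s$ changes by $\beta_\omega\mathrm{Var}_0(Z)$. For the PLIVM, $\delta_j=\beta_\omega r_j^\circ$. In both cases (2) gives $\xi(P_\omega)=\xi_0-L(xr^\circ)$ with $kh^2R_n\le x^2\le Kh^2$.

Suppose $\Psi_t(\xi_0)\le kh^2R_n$ for a small enough $k$. By (9) and Lemma 2, every $P_\omega$ is the observed margin of a law in $\mathcal H(a,b)$ with $\theta=t$. Hence $E_\omega[P_\omega(t\in\mathrm{CI})]\ge1-\tau$. For independent $\omega$ and $\omega'$,
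$$1+\chi^2(E_\omega P_\omega^n,P_0^n)=E\big(1+\mathrm{Var}_0(Z)\langle\beta_\omega,\beta_{\omega'}\rangle\big)^n\le\cosh\big(nh^2M^{-1-2s/d}\big)^M\le\exp(h^4/2).$$
Choose $h$ so small that the total variation distance is at most $\eta$. ∎

## Appendix B. Construction of the Omitted Variables

All laws here have $|Y|,|D|,|Z|\le1$. A $\kappa$-regular law has $Q_V\ge\kappa^2$, so it meets the restrictions that $\mathcal M$ places on the law of $O$.

Regularity is also stable. Multiply the law of $(Y,D,Z)$ given $X$ by a density with values in $[1-\eta,1+\eta]$. Each probability in the definition of regularity then changes by a factor between $(1-\eta)/(1+\eta)$ and its inverse. The same holds for each conditional variance, because a variance is a minimum of second moments. So a $c$-regular law stays $c'$-regular for any $c'<c$, if $\eta$ is small in terms of $c$ and $c'$.

**Lemma 1.** *There is $r_*\in(0,1)$, depending only on $\kappa$, with the following property. Let $P$ be $\kappa$-regular, $\max_j|r_j|\le r_*$ and $r_Z\ge0$. Then there is a law of $(O,B)$ in which $O\sim P$ and $B$ is a fair sign independent of $X$, such that, with $(X,B)$ as the covariates:*

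1. *the nuisance functions of $P$, used as fits, have errors $\delta_j=r_jN$ with $\|N\|=1$, and the parameter vector is $\xi(P)-L(r)$;*
2. *the law is $\kappa/2$-regular, and it is $\kappa$-regular if $P$ is $2\kappa$-regular.*

**Proof.** For the PLIVM, let $U=(\tilde Z,\tilde Y,\tilde D)^\top$. Given $(X,B)$, multiply $P(\cdot|X)$ by
$$1+B\,r^\top\mathrm{Var}(U|X)^{-1}U.$$
This factor integrates to one, averages to one over $B$, and shifts the conditional mean by $Br$. Take $N=B$.

For the LATE and LATT, set $P(Z=1|X,B)=\pi_s(X)+hB$ with $0\le h\le\kappa/2$. Let $\alpha_h$ be the resulting weight. The law of $(Z,X)$ is unchanged, and Bayes' rule gives $E[\alpha_h|Z,X]=\alpha_s$. We have $|\alpha_h-\alpha_s|\le2h/\kappa^2$ everywhere, and $|\alpha_h-\alpha_s|\ge h$ when $Z=0$.

For $0<r_Z\le\kappa^{3/2}/2$, continuity gives $h\le r_Z/\sqrt\kappa$ with $\|\alpha_h-\alpha_s\|=r_Z$. Put $N=(\alpha_s-\alpha_h)/r_Z$. If $r_Z=0$, put $h=0$ and $N=B$. In both cases $\|N\|=1$, $|N|\le2\kappa^{-5/2}$ and $E[N|Z,X]=0$.

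Now let $U=(Y-g_{Ys},D-g_{Ds})^\top$. Given $(Z,X,B)$, multiply $P(\cdot|Z,X)$ by
$$1+N\,(r_Y,r_D)\,\mathrm{Var}(U|Z,X)^{-1}U.$$
This factor integrates to one, averages to one over $B$ given $(Z,X)$, and shifts the mean of $V$ by $r_VN$.

In all three examples, the conditional density given $(X,B)$, relative to $P(\cdot|X)$, is $1+O(\max_j|r_j|)$ with a constant depending only on $\kappa$. For small $r_*$ it is positive, and stability gives claim 2. Since $O\sim P$, we have $\bar\xi=\xi(P)$, and (2) gives claim 1. ∎

**Lemma 2.** *There is $c_*\in(0,1)$, depending only on $\kappa$, with the following property. If $\max(c_\alpha,c_Y,c_D)\le c_*$, $P$ is $\kappa$-regular and $\Psi_t(\xi(P))<0$, then $P$ is the observed margin of a law in $\mathcal M$ with $\theta=t$.*

**Proof.** At the upper limits of the sensitivity parameters, (1) defines a rectangle for $(\lambda,\gamma)$. Since $\Psi_t<0$, the line $\lambda=t\gamma$ meets its interior, and hence meets it at a point with $\gamma\ne0$. We show that every point of the rectangle is attained by taking $A=B$ in Lemma 1.

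For the LATE and LATT, take $r_Z=c_\alpha\sqrt{q_Z}$ and $|r_V|\le c_V\sqrt{q_V}$. Then $C_\alpha=c_\alpha$ and $C_V=|r_V|/\sqrt{q_V}$. The pair $(\lambda,\gamma)=(p_Y-r_Zr_Y,\ p_D-r_Zr_D)$ ranges over the rectangle.

Potential outcomes are built as in Balke and Pearl (1997) and Kitagawa (2015). Given $(X,A)$, let $F_{dz}=P(Y\in\cdot\,,D=d\mid Z=z,X,A)$. Give always-takers the measure $F_{10}$ for $Y_1$, and never-takers the measure $F_{01}$ for $Y_0$. Set their other potential outcome to zero. Give compliers independent $Y_1$ and $Y_0$, with measures $F_{11}-F_{10}$ and $F_{00}-F_{01}$. By regularity these two measures are nonnegative and have the same positive mass. Draw $Z$ independently of types and potential outcomes, given $(X,A)$. This reproduces the law of $(O,A)$ and satisfies the assumptions of Example 2.

For the PLIVM, write $r_V=r_Zp_V/q_Z+\beta_V$ and $q'=q_Z-r_Z^2$. The long parameter vector is $\xi(P)-L(r)$. So the long slope of $V$ on $Z$ is $p_V/q_Z-r_Z\beta_V/q'$, and the long residual variance is $\|V-g_{Vs}\|^2-\beta_V^2q_Z/q'$. Also $\|\alpha-\alpha_s\|^2=1/q'-1/q_Z$. It follows that
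$$C_\alpha^2=\frac{r_Z^2}{q'},\qquad C_V^2=\frac{\beta_V^2q_Z}{q'\,\|V-g_{Vs}\|^2},$$
and both inequalities in (1) are equalities. Choose $r_Z$ so that $C_\alpha=c_\alpha$. As $\beta_Y$ and $\beta_D$ vary subject to $C_V\le c_V$, the pair $(\lambda,\gamma)$ ranges over the rectangle.

In every case $\max_j|r_j|$ is at most $c_*$ times a constant depending on $\kappa$. Choose $c_*$ so that this is at most $r_*$. ∎

## References

Aradillas Fernandez, A., V. Chernozhukov, C. Cinelli, S. Klaassen, W. Newey, M. Spindler, J. Teichert-Kluge and S. Vijaykumar (2026): "Pragmatic DML with AI-Learned Representations," arXiv:2610.01935.

Balakrishnan, S., E. H. Kennedy and L. Wasserman (2023): "The Fundamental Limits of Structure-Agnostic Functional Estimation," arXiv:2305.04116.

Balke, A. and J. Pearl (1997): "Bounds on Treatment Effects from Studies with Imperfect Compliance," *Journal of the American Statistical Association*, 92.

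Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018): "Double/Debiased Machine Learning for Treatment and Structural Parameters," *Econometrics Journal*, 21.

Chernozhukov, V., C. Cinelli, W. Newey, A. Sharma and V. Syrgkanis (2026): "Long Story Short: Omitted Variable Bias in Causal Machine Learning," *Review of Economics and Statistics*, forthcoming; arXiv:2112.13398.

Chernozhukov, V. and C. Shi (2026): "Pragmatic Deeply Debiased ML," arXiv:2611.33069.

Cinelli, C. and C. Hazlett (2025): "An Omitted Variable Bias Framework for Sensitivity Analysis of Instrumental Variables," *Biometrika*, 112.

Dorn, J., K. Guo and N. Kallus (2025): "Doubly-Valid/Doubly-Sharp Sensitivity Analysis for Causal Inference with Unmeasured Confounding," *Journal of the American Statistical Association*, 120.

Dufour, J.-M. (1997): "Some Impossibility Theorems in Econometrics with Applications to Structural and Dynamic Models," *Econometrica*, 65.

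Imbens, G. W. and C. F. Manski (2004): "Confidence Intervals for Partially Identified Parameters," *Econometrica*, 72.

Ingster, Y. I. and I. A. Suslina (2003): *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer.

Jin, J. and V. Syrgkanis (2025): "Sharp Structure-Agnostic Lower Bounds for General Linear Functional Estimation," arXiv:2512.17341.

Kitagawa, T. (2015): "A Test for Instrument Validity," *Econometrica*, 83.

Liu, L., R. Mukherjee and J. M. Robins (2026): "On the Asymptotic Inadmissibility of Double Machine Learning Estimators Under Structure-Agnostic Models," arXiv:2606.22391.

Pearl, J. (2010): "On a Class of Bias-Amplifying Variables that Endanger Effect Estimates," *Proceedings of UAI*.

Robins, J. M. and Y. Ritov (1997): "Toward a Curse of Dimensionality Appropriate (CODA) Asymptotic Theory for Semi-Parametric Models," *Statistics in Medicine*, 16.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009): "Semiparametric Minimax Rates," *Electronic Journal of Statistics*, 3.

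Robins, J. and A. van der Vaart (2006): "Adaptive Nonparametric Confidence Sets," *Annals of Statistics*, 34.

Yen, Y.-M. (2026): "Quantifying Omitted Variable Bias in Nonlinear Instrumental Variable Estimators," arXiv:2604.03544, April 2026 version.
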